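# A short proof of the efficiency gain from surrogate monitoring in causal survival inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Recording recurrences can sharpen the estimate of a causal survival effect, even when the recording stops before deaths cease to be followed. Du, Kong and Li (2026) found the efficient influence function for this design and an exact formula for the gain from prolonging the recording. We give a short, self-contained proof of both results under their assumptions. The proof rests on one explicit function of the complete data, whose conditional expectation given the observed data is the augmented inverse probability weighted outcome. This function supplies a least favourable submodel and expresses the efficiency bound as an integrated prediction error. The formula for the gain is then Pythagoras' theorem. No tangent-space projection or stochastic calculus is needed.

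**Keywords:** Causal inference; Least favourable submodel; Right censoring; Semiparametric efficiency; Surrogate endpoints

## 1 Introduction

Survival studies commonly follow patients for a non-fatal event, such as recurrence, as well as for death. When a patient is censored, the recurrence history collected so far helps to predict whether that patient reaches the target time alive. Recurrence assessments may, however, stop at a fixed time while deaths continue to be recorded. Du et al. (2026) determined the statistical cost of stopping. Their Theorem 2 gives the efficient influence function for each monitoring duration. Their main result, Theorem 3, gives the exact difference between the efficiency bounds for two durations, and places these bounds between those for no surrogate and for a fully observed surrogate.

The theory behind such results goes back to Robins and Rotnitzky (1992); see van der Laan and Robins (2003), van der Vaart (2004) and Tsiatis (2006). The usual derivation identifies the censoring tangent space with a space of martingale integrals, projects an inverse probability weighted estimating function onto it, and compares variances by the martingale isometry. Du et al. (2026) adopt this counting-process framework. For monitoring that lasts until the target time, Mukhin et al. (2026) obtain a gain identity using the martingales of the illness–death transitions and their orthogonality to the censoring martingale. For a different functional, Wu and Cui (2026) verify efficiency through complete-data scores and compare variances by the isometry.

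We replace these steps by one calculation. Let $Y$ indicate survival to the target time $t$, let $m(u)$ be its prediction from the data available at time $u$, and let $w$ be the reciprocal of the censoring survival function. Put
$$H=Y+\int_0^t\{Y-m(u)\}\,dw(u).$$
Conditioning $H$ on the observed data gives the augmented weighted outcome $U$, and conditioning $U$ on the complete data gives back $Y$. These two facts yield both the efficient influence function and its variance, since they imply $E(U^2)=E(UH)=E(YH)$ and the last expression is linear in $H$. All observation schemes are treated at once, and no result of Du et al. (2026) is assumed.

The ingredients have a history. It is classical that a gradient which is also a score is efficient (Bickel et al., 1993; van der Vaart, 1998, Ch. 25). In operator language, $H$ is the inverse information operator applied to $Y$. Closed forms of this inverse for monotone missingness and right censoring belong to the theory of Robins and Rotnitzky (1992) and Robins et al. (1994); see also van der Laan and Robins (2003). The unbiasedness properties of $U$ are those of the transformation of Rubin and van der Laan (2007). Our contribution is the proof: starting from $H$ and checking its properties directly makes the rest of that theory unnecessary here.

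## 2 Setup and notation

### 2.1 Notation

Let $X$ be the baseline covariates, $A\in\{0,1\}$ the treatment, and $T$, $R$ and $C$ the times of death, recurrence and censoring. The surrogate is $S=R\wedge T$. Potential values are written $T(a)$, $S(a)$ and $C(a)$, and the factual values are those at $a=A$. Fix $t\le t_{\max}$. The estimands are $\theta_a=\mathrm{pr}\{T(a)\ge t\}$ and $\theta=\theta_1-\theta_0$. We write
$$Z=(X,A,S,T),\qquad Y=I(T\ge t),\qquad \tilde T=T\wedge C,$$
and call $Z$ the complete data.

Let $e_a(X)=\mathrm{pr}(A=a\mid X)$. The symbols $\mu(u\mid\cdot)$, $\pi(u\mid\cdot)$, $\pi(v,u\mid\cdot)$ and $G(u\mid\cdot)$ denote the conditional probabilities of $\{T\ge u\}$, $\{S\ge u\}$, $\{T\ge v,S\ge u\}$ and $\{C\ge u\}$, respectively. As in Du et al. (2026), $S$ and $T$ each have a density given $(X,A)$, and $C$ has a density given $(X,A,S)$. The conditional hazard of $C$ is $\lambda_C$.

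An observation scheme is described by the record $O(u)$ that would be available if censoring occurred at time $u$. The observed data are $O=O(C)$. In Setting (II) the surrogate is fully observed, and in Setting (III) it is monitored until a fixed time $b\ge0$. The records are
$$
\begin{aligned}
O_{II}(u)&=\{X,\ A,\ S,\ T\wedge u,\ I(T\le u)\},\\
O_b(u)&=\{X,\ A,\ S\wedge u\wedge b,\ I(S\le u\wedge b),\ T\wedge u,\ I(T\le u)\}.
\end{aligned}
$$
Setting (I), with no surrogate, is the case $b=0$. In each scheme $O(u)$ is a function of $O(v)$ for $u\le v$, and $Y$ is a function of $O(t)$.

### 2.2 Assumptions and identification

The following are the assumptions of Du et al. (2026), for $a=0,1$.

**Assumption 1** (Unconfoundedness). $\{T(a),S(a),C(a)\}\perp A\mid X$.

**Assumption 2** (Censoring at random). $T(a)\perp C(a)\mid S(a),X,A=a$.

**Assumption 3** (Overlap). The functions $e_a(X)$, $G(t_{\max}\mid X,a)$ and $G(t_{\max}\mid S,X,a)$ are bounded away from zero.

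**Assumption 4** (Surrogate–censoring independence). $S(a)\perp C(a)\mid X,A=a$.

In Setting (II) we impose Assumptions 1–3 and put $B=(X,A,S)$. In Setting (III) we impose Assumptions 1–4 and put $B=(X,A)$. In both cases $B$ is part of every record, and
$$C\perp Z\mid B. \tag{1}$$
If Assumption 4 is also built into the model for Setting (II), take $B=(X,A)$ there. The arguments below apply unchanged and give the same influence function and bound.

By Assumption 1, $\theta_a=E\{\mu(t\mid X,a)\}$. By (1), $\mu(t\mid X,a)=E\{I(\tilde T\ge t)/G(t\mid B)\mid X,A=a\}$, so $\theta_a$ is identified.

Apart from overlap, the existence of densities and $S\le T$, the only restriction on the law $P$ of $(Z,C)$ is (1). Indeed, any such law is obtained by drawing $A$ and the two triples of potential times independently given $X$. We therefore use the standard submodels
$$dP_\varepsilon=\{1+\varepsilon s_1(Z)\}\{1+\varepsilon s_2(B,C)\}\,dP,\qquad E(s_1)=0,\quad E(s_2\mid B)=0, \tag{2}$$
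with $s_1$ and $s_2$ bounded. The first factor perturbs the law of $Z$, the second perturbs that of $C$ given $B$, and all restrictions are preserved for small $\varepsilon$.

The observed-data score of (2) is $E(s_1+s_2\mid O)$. The tangent space is the $L_2$ closure of these scores. Other regular submodels add nothing to it, because the likelihood factorizes and bounded functions are dense. A gradient is a mean-zero function of $O$ whose inner product with each score is the corresponding derivative of the estimand. The efficient influence function is the unique gradient in the tangent space, and its variance is the efficiency bound.

## 3 Semiparametric efficiency analysis

### 3.1 A complete-data representation

Let $m(u)=E\{Y\mid O(u)\}$. Then $m(u)=Y$ for $u\ge t$, and
$$m(u)=I(T>u)\,Q(u),\qquad u<t, \tag{3}$$
where $Q(u)$ is the probability of reaching $t$ for a patient alive at $u$, given the record. In Setting (II), $Q(u)$ equals $Q_{II}(u)=\mu(t\mid S,X,A)/\mu(u\mid S,X,A)$. In Setting (III), it equals
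$$
Q_b(u)=\begin{cases}
\pi(t,u\mid X,A)/\pi(u\mid X,A), & u\le b,\ S\ge u,\\
\mu(t\mid S,X,A)/\mu(u\mid S,X,A), & S\le b,\ S<u,\\
\pi(t,b\mid X,A)/\pi(u,b\mid X,A), & u>b,\ S>b,
\end{cases}
$$
with $0/0=0$. These are elementary conditional probabilities, since a living patient's record shows either the value of $S$ or only that $S>u\wedge b$, and neither $S$ nor $T$ has atoms. They fix a jointly measurable version of $m$ with values in $[0,1]$. On $\{A=a\}$, $Q_b(u)$ is the function $Q_b(t,u;S,X,a)$ of Du et al. (2026).

For $u\le t$, put $w(u)=1/G(u\mid B)$. This function is bounded, with
$$w(0)=1,\qquad dw(u)=w(u)\lambda_C(u\mid B)\,du.$$
Let $M_C(u)=I(C\le u,\,C<T)-\int_0^uI(\tilde T\ge v)\lambda_C(v\mid B)\,dv$, and define
$$U=\frac{I(\tilde T\ge t)}{G(t\mid B)}+\int_0^t\frac{Q(u)}{G(u\mid B)}\,dM_C(u),\qquad H=Y+\int_0^t\{Y-m(u)\}\,dw(u).$$
Both integrals are ordinary Stieltjes integrals, and both variables are bounded. The variable $U$ is a function of $O$, because it involves $Q(u)$ only for $u\le\tilde T$. The variable $H$ is a function of $Z$.

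**Lemma 1.** *In both settings,*

*(a)* $E(H\mid O)=U$;

*(b)* $E(U\mid Z)=Y$;

*(c)* $E(U\mid B,C)=E(Y\mid B)$.

Part (a) will show that the candidate influence function is a score. Parts (b) and (c) will show that it is a gradient.

### 3.2 Efficient influence functions

To adjust for treatment, define the affine map
$$L_a(y)=\mu(t\mid X,a)-\theta_a+\frac{I(A=a)}{e_a(X)}\{y-\mu(t\mid X,a)\}.$$
Thus $L_a(Y)$ is the familiar influence function for uncensored data (Robins et al., 1994; Hahn, 1998).

**Theorem 1** (Du et al., 2026, Theorems 1 and 2). *In Setting (II) under Assumptions 1–3, and in Setting (III) under Assumptions 1–4 for every $b\ge0$, the efficient influence function for $\theta_a$ is $L_a(U)$.*

Substituting $Q_{II}$ or $Q_b$ into $U$ gives exactly the expressions of Du et al. (2026). The proof also shows that $\{1+\varepsilon L_a(H)\}\,dP$ is a least favourable submodel. By linearity, the efficient influence function for $\theta$ is $L(U)$, where $L=L_1-L_0$.

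### 3.3 Efficiency comparison

We first evaluate the bound $\mathcal V=E\{L(U)^2\}$ for a single scheme.

**Proposition 1.** *Under the conditions of Theorem 1,*
$$\mathcal V=E\{L(Y)^2\}+E\left[\frac1{e_A(X)^2}\int_0^t\{Y-m(u)\}^2\,dw(u)\right]. \tag{4}$$

The first term is the bound without censoring. The second is the squared error of predicting $Y$ from the record, integrated against the censoring weight.

Write $\mathcal V_I$, $\mathcal V_{II}$ and $\mathcal V_b$ for the bounds in the three settings, so that $\mathcal V_I=\mathcal V_0$. For $b\ge t$, the records up to time $t$ do not depend on $b$, and hence neither does (4). The common value $\mathcal V_{\rm sc}=\mathcal V_t$ is the bound under shared censoring.

**Theorem 2** (Du et al., 2026, Theorem 3 and the formula following it). *Suppose that Assumptions 1–4 hold. For $0\le b_1\le b_2\le t$,*
$$\mathcal V_{b_1}-\mathcal V_{b_2}=\sum_{a=0}^1\int_0^tE\left[\frac{\lambda_C(u\mid X,a)\,\mu(u\mid X,a)}{e_a(X)\,G(u\mid X,a)}\,E\big[\{Q_{b_2}(u)-Q_{b_1}(u)\}^2\mid T\ge u,X,A=a\big]\right]du. \tag{5}$$
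*Moreover,*
$$\mathcal V_{\rm sc}-\mathcal V_{II}=\sum_{a=0}^1\int_0^tE\left[\frac{\lambda_C(u\mid X,a)\,\pi(u\mid X,a)}{e_a(X)\,G(u\mid X,a)}\,\mathrm{var}\{\mu(t\mid S,X,a)\mid S\ge u,X,A=a\}\right]du. \tag{6}$$
*In particular, $\mathcal V_I\ge\mathcal V_b\ge\mathcal V_{\rm sc}\ge\mathcal V_{II}$ for $0\le b\le t$.*

Both identities have the same source. A richer record lowers the prediction error in (4) by the mean squared change in the prediction. The gain is zero exactly when the two predictions agree for almost every patient and time at which the patient is alive and the censoring hazard is positive.

## 4 Discussion

The proof uses iterated expectations, Fubini's theorem and the derivative of one ratio. Because the least favourable score is written down in advance, the censoring tangent space never has to be described and no projection has to be computed. Although $m$ and $M_C$ are martingales, we use only the tower property of $m$ at two fixed times. No predictable variation, isometry or transition hazard enters.

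The three cases in the formula for $Q_b$ play no part in the proof of (5). What matters is that records grow with time, that they show vital status, and that (1) holds. Given jointly measurable versions of the predictions, the same argument therefore covers nested records of multistate or recurrent events, an extension raised by Du et al. (2026). Their results on estimation are separate from the efficiency theorem and are not revisited here.

## Supplementary material

### A.1 Proof of Lemma 1

For a fixed $c\ge0$, define
$$U(c)=w(c\wedge t)\,m(c\wedge t)-\int_0^{c\wedge t}m(u)\,dw(u). \tag{7}$$
Then $U=U(C)$ almost surely. To see this, use (3). The first term of $U$ and the jump of $M_C$ together contribute $w(t)Y$ if $C>t$, and $w(C)m(C)$ if $C<t$. The continuous part of $M_C$ contributes the integral in (7).

(a) The records are nested, so $E\{m(u)\mid O(c)\}=m(u\wedge c)$. Also $E\{Y\mid O(c)\}=m(c)=m(c\wedge t)$, and $w$ is known given $O(c)$. Hence
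$$E\{H\mid O(c)\}=m(c\wedge t)+\int_0^{c\wedge t}\{m(c\wedge t)-m(u)\}\,dw(u)=U(c).$$
By (1), we may substitute $C$ for $c$. Explicitly, let $g(c\mid B)$ be the conditional density of $C$, which is a function of $O(c)$. For every bounded $k$,
$$E\{(H-U)\,k(C,O)\}=\int_0^\infty E\big[\{H-U(c)\}\,k\{c,O(c)\}\,g(c\mid B)\big]\,dc=0.$$
Thus $E(H\mid C,O)=U$. Since $U$ is a function of $O$, part (a) follows.

(b) Given $Z$, the functions $m$ and $w$ are fixed. By (1), $C$ has survival function $1/w$ and density $\lambda_C/w$ on $[0,t]$. Averaging the two terms of (7) over $C$ gives
$$E(U\mid Z)=\left\{m(t)+\int_0^tm(u)\lambda_C(u\mid B)\,du\right\}-\int_0^t\frac{m(u)}{w(u)}\,dw(u)=m(t)=Y.$$

(c) Use in turn $E(H\mid C,O)=U$, condition (1), and $E\{Y-m(u)\mid B\}=0$:
$$E(U\mid B,C)=E(H\mid B,C)=E(H\mid B)=E(Y\mid B).\qquad\square$$

### A.2 Proof of Theorem 1

The coefficients of $L_a$ are bounded functions of $(X,A)$, so Lemma 1 gives
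$$E\{L_a(H)\mid O\}=L_a(U),\qquad E\{L_a(U)\mid Z\}=L_a(Y),\qquad E\{L_a(U)\mid B,C\}=L_a\{E(Y\mid B)\}. \tag{8}$$
Since $L_a(Y)$ has mean zero, so do $L_a(U)$ and $L_a(H)$. By the first identity in (8), $L_a(U)$ is the observed-data score of (2) with $s_1=L_a(H)$ and $s_2=0$. It therefore lies in the tangent space.

It remains to show that $L_a(U)$ is a gradient. Along any submodel (2),
$$\theta_a(P_\varepsilon)=E\left[(1+\varepsilon s_1)\,\frac{E\{(1+\varepsilon s_1)Y\mid X,A=a\}}{E(1+\varepsilon s_1\mid X,A=a)}\right].$$
Its derivative at $\varepsilon=0$ is
$$E\{s_1\,\mu(t\mid X,a)\}+E\Big(E\big[s_1\{Y-\mu(t\mid X,a)\}\mid X,A=a\big]\Big)=E\{L_a(Y)s_1\}.$$
By the other two identities in (8), and because $E(s_2\mid B)=0$,
$$E\{L_a(U)\,E(s_1+s_2\mid O)\}=E\{L_a(U)s_1\}+E\{L_a(U)s_2\}=E\{L_a(Y)s_1\}.$$
The two expressions agree. $\square$

### A.3 Proof of Proposition 1

The affine map $L$ has slope $W=(2A-1)/e_A(X)$. By the first two identities in (8),
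$$\mathcal V=E\{L(U)L(H)\}=E\{L(Y)L(H)\}=E\{L(Y)^2\}+E\left[\int_0^tL(Y)\,W\{Y-m(u)\}\,dw(u)\right].$$
In the integrand, write $L(Y)=L\{m(u)\}+W\{Y-m(u)\}$. The first summand contributes nothing, because $L\{m(u)\}\,W\,w'(u)$ is a function of $O(u)$ and $E\{Y-m(u)\mid O(u)\}=0$. The second summand gives (4). $\square$

### A.4 Proof of Theorem 2

Under Assumption 4, the weight $w$ is the same in all settings, with $dw(u)=\lambda_C(u\mid X,A)\,du/G(u\mid X,A)$. Consider two schemes, indexed by 1 and 2, such that $O_1(u)$ is a function of $O_2(u)$ for each $u$. Given $(X,A)$, the residual $Y-m_2(u)$ is orthogonal to $m_2(u)-m_1(u)$. Pythagoras' theorem and (4) give
$$\mathcal V^{(1)}-\mathcal V^{(2)}=\sum_{a=0}^1\int_0^tE\left[\frac{\lambda_C(u\mid X,a)}{e_a(X)\,G(u\mid X,a)}\,E\big[\{m_2(u)-m_1(u)\}^2\mid X,A=a\big]\right]du. \tag{9}$$

For the pair $(O_{b_1},O_{b_2})$, formula (3) gives $m_2(u)-m_1(u)=I(T>u)\{Q_{b_2}(u)-Q_{b_1}(u)\}$. Since $\mathrm{pr}(T>u\mid X,A=a)=\mu(u\mid X,a)$, identity (9) becomes (5).

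For the pair $(O_t,O_{II})$, the two predictions coincide on $\{S<u\}$. On $\{S>u\}$ we have $T>u$ and $\mu(u\mid S,X,A)=1$. There $m_2(u)=\mu(t\mid S,X,A)$, while $m_1(u)=\pi(t,u\mid X,A)/\pi(u\mid X,A)$ is its mean given $S\ge u$ and $(X,A)$. The inner expectation in (9) is therefore
$$\pi(u\mid X,a)\,\mathrm{var}\{\mu(t\mid S,X,a)\mid S\ge u,X,A=a\},$$
which proves (6). The inequalities follow because (5) and (6) are non-negative. $\square$
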